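# Limits of Local Compensation on Convex Losses: Divergence with Adaptive Local Updates and a Sharp Window with Balanced Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—Overlap Synchronization Parallel with local compensation (LOSP) hides communication behind local SGD steps and corrects the stale model by a fraction $\gamma$ of each worker's last update. Its guarantee for $L$-smooth losses needs a learning rate $\eta=O(1/(LK_{max}))$, where $K_{max}$ is the largest number of local updates. We ask whether convexity removes this restriction. For every $\gamma\in(0,1)$, we construct a smooth strongly convex loss and a periodic schedule of local updates on which LOSP diverges exponentially, from its standard initialization and with exact gradients. Here $\eta LK_{max}$ is bounded by a constant depending only on $\gamma$. If instead the numbers of local updates are nearly equal across rounds and across $P\ge2$ workers, every $\eta\le1/L$ is safe on smooth convex losses whenever**

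$$\frac{7-\sqrt{17}}{8}<\gamma<\frac{\sqrt{8P^2+8P+1}-1}{4P}.$$

**Both ends are sharp. For each $\gamma\in(0,1)$ outside the closed window, some smooth convex loss keeps LOSP with long, equal local runs away from stationarity on an open set of initial models and cached updates.**

***Index Terms*—Overlap Synchronization Parallel, Local Compensation, Local SGD, Lower Bounds, Convex Optimization**

## I. Introduction

Distributed training is often limited by the time needed to exchange models. Two common remedies are to take several local steps between exchanges and to keep computing while an exchange is in progress. LOSP, proposed by Wang et al. [1], combines them. Each worker takes an adaptive number of local steps and offsets the staleness of the global model with a fraction $\gamma$ of its own last update.

The analysis in [1] requires $\eta LK_{max}$ to be below a constant. Under this condition, longer local runs must use proportionally smaller steps. The bound also worsens as $\gamma$ grows, so it does not explain why compensation helps. By comparison, Local SGD without overlap tolerates $\eta=\Theta(1/L)$ for any number of local steps when the workers share a convex loss [2], [3].

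We show that whether LOSP can do the same depends on both of its distinctive features, the adaptive local updates and the compensation. Our contributions are as follows.

- For every $\gamma\in(0,1)$, a periodic schedule makes LOSP diverge exponentially on a smooth strongly convex loss. With sufficiently many workers, the schedule satisfies the assumptions of [1]. The learning rate condition of [1] can therefore be relaxed by at most a factor depending on $\gamma$.
- For smooth convex losses and nearly equal numbers of local updates, we remove the condition when $\gamma$ lies in an explicit window. The window contains $[0.36,0.707]$ for every $P\ge2$.
- For $\gamma\in(0,1)$ outside the closed window, long equal local runs fail on some smooth convex loss from an open set of states. For rational $\gamma$ below the window, including the default $0.2$ of [1], they also fail from the standard initialization with exact gradients.

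Section II reviews related work and Section III fixes the notation. Section IV describes the mechanisms behind the examples, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Several overlapped methods have non-convex guarantees with a learning rate inversely proportional to the number of local steps. They include CoCoD-SGD [4], which corresponds to $\gamma=1$, and the recent OLDSGD [5], LOSCAR-SGD [6] and LACCO [7]. Kale et al. [8] study a related compensation experimentally and ask for a theory of delayed outer updates.

Without overlap, Local SGD on a shared convex loss has error

$$O\big(B^2/(\eta KN)+\eta\sigma^2/P+L\eta^2K\sigma^2\big)$$

after $N$ rounds of $K$ steps with $\eta\le1/(4L)$ [2], [3]. Here $B$ is the initial distance to a minimizer and $\sigma^2$ is the gradient variance. Qin et al. [9] show that Local SGD can need $\eta=O(1/(LK))$ on non-convex local losses. In our examples all workers share one convex loss, so the failure comes from the overlap.

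Our tools have classical sources. The cone over a chain of quarter circles comes from Hundal's example for alternating projections [10]. Following a curve by successive projections is Moreau's catching-up scheme [11], and Bolte and Pauwels [12] build convex counterexamples from nested convex sets. Our upper bound adapts the multiplier method of Zames and Falb [13], brought to optimization by Lessard et al. [14], to a whole local run. Cycles on roots of unity were used against the heavy-ball method by Goujaud et al. [15]. To our knowledge, the divergence example and the two thresholds are new.

## III. Problem Definition and Preliminaries

As in [1], all workers draw stochastic gradients of one loss $F$. Table I lists the main symbols.

**TABLE I. Main symbols**

| Symbol | Definition |
|---|---|
| $P$, $\eta$ | Number of workers, learning rate |
| $\gamma$, $b$ | Compensation factor in $(0,1)$, and $b=1-\gamma$ |
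| $p$ | $1/(P-1)$, for $P\ge2$ |
| $\omega_t$ | Global model in round $t\ge0$ |
| $K_t^i$ | Number of steps that worker $i$ takes in round $t$ |
| $x_t^i$, $y_t^i$ | First and last point of that local run |
| $T_K$ | The map $(I-\eta\nabla F)^K$ |

Write $u_{t-1}^i$ for the quantity $\eta G_t^i$ of [1], and use a bar for averages over workers. LOSP is then

$$x_t^i=\omega_t-\gamma u_{t-1}^i,\qquad u_t^i=x_t^i-y_t^i,\qquad \omega_{t+1}=\omega_t-\bar u_{t-1},\tag{1}$$

where $y_t^i$ results from $K_t^i$ SGD steps started at $x_t^i$. The *state* is $s_t=(\omega_t,u_{t-1}^1,\dots,u_{t-1}^P)$. A state is *cold* if all cached updates $u_{t-1}^i$ vanish, as in the initialization of [1].

If the outputs $y_t^i$ are regarded as given, (1) is linear:

$$s_{t+1}=\mathcal As_t-(0,y_t^1,\dots,y_t^P).\tag{2}$$

On differences between workers, $\mathcal A$ acts as $-\gamma$. On averages, it has characteristic polynomial $\lambda^2-b\lambda+b$, whose roots have modulus $\sqrt b$. Hence $\|\mathcal A^k\|$ decays geometrically, uniformly in the dimension.

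Let $F$ be convex and $L$-smooth, and let $\eta\le1/L$. It is standard that $T_1$ is nonexpansive and does not increase $F$. It also satisfies the following inequality for $K=1$ and all $x,z$ [16, Lemma 2.3], and summing extends it to every $K$:

$$\eta K\big(F(T_Kx)-F(z)\big)\le\tfrac12\big(\|x-z\|^2-\|T_Kx-z\|^2\big).\tag{3}$$

For two input-output pairs $(x,y)$ and $(x',y')$, put $u=x-y$ and

$$\begin{aligned}D&=\tfrac12\big(\|x-y'\|^2-\|y-y'\|^2\big)=\tfrac12\|u\|^2+\langle u,y-y'\rangle,\\ E&=\|x-x'\|^2-\|y-y'\|^2.\end{aligned}\tag{4}$$

A set of pairs is *admissible* if $D\ge0$ and $E\ge0$ for every ordered choice of two of them. Both conditions are automatic when $y=y'$.

## IV. The Framework of the Hard Instances

We first prescribe outputs that make (1) misbehave. The appendices then build convex losses whose local runs approximate these outputs.

### A. An Amplifying Block

Let all workers agree, identify a plane with $\mathbb C$, and start cold at $\omega_0=1$. Prescribe $y_0=zx_0$, $y_1=zx_1$ and $y_2=x_2$. Then (1) gives

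$$x_0=1,\quad x_1=b+\gamma z,\quad x_2=bz+\gamma\omega_3,\quad \omega_3=\gamma z^2+2bz-b,\tag{5}$$

and the state after these three rounds is cold again.

Take $z=e^{\mathrm i\phi}$, where $\phi$ solves $2\gamma\cos^2\phi+2b\cos\phi=1$. The left side exceeds $1$ at $\pi/4$ and is below $1$ at $\pi/3$, so a solution lies between them. Substitution gives

$$\omega_3=\mathrm i\rho,\qquad\rho=\tan\phi>1.$$

All three inputs and outputs lie in the closed first quadrant; for $y_1$, note that $\operatorname{Re}y_1=b(1-\cos\phi)$. Thus local runs that only rotate their inputs multiply the norm of the global model by $\rho$. Varying the number of local steps will select the rotations.

### B. Periodic Orbits

Let $\zeta=e^{\mathrm i\pi/3}$. Let $q_1,\dots,q_P$ be the unit vertices of a regular simplex centered at $0$, so that $r=\langle q_i,q_j\rangle$ is $1$ or $-p$. Table II lists four solutions of (1). It also gives their values of (4) for the pairs $(x_t^i,y_t^i)$ and $(x_{t-k}^j,y_{t-k}^j)$. Each entry follows by substitution, using $\zeta^2=\zeta-1$.

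**TABLE II. Four periodic solutions**

| Mode | $u_t^i$ | $\omega_t$ | $y_t^i$ | $D$ | $E$ |
|---|---|---|---|---|---|
| 1 | $\zeta^t$ | $\zeta^t$ | $-\gamma\zeta^{t-1}$ | $\frac b2+\gamma\cos\frac{(k+1)\pi}3$ | $b\lvert1-\zeta^k\rvert^2$ |
| 2 | $(-1)^t$ | $-\frac12(-1)^t$ | $-(\frac12+b)u_t^i$ | $\frac12-(\frac12+b)(1-(-1)^k)$ | $-4b(1-(-1)^k)$ |
| 3 | $(-1)^tq_i$ | $0$ | $-bu_t^i$ | $\frac12-b(1-(-1)^kr)$ | $2(2\gamma-1)(1-(-1)^kr)$ |
| 4 | $q_i$ | $0$ | $-(1+\gamma)u_t^i$ | $\frac12-(1+\gamma)(1-r)$ | $-2(2\gamma+1)(1-r)$ |

When scaled modes are placed in orthogonal subspaces, $D$ and $E$ add with the squared scales as weights. For small $\gamma$, Modes 1 and 2 combine into an admissible orbit. For large $\gamma$, Modes 3 and 4 do, and a small multiple of Mode 1 keeps the global model moving.

## V. Theoretical Analysis

### A. Assumptions

The counts $K_t^i$ are deterministic positive integers throughout.

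**Assumption 1.** *(1) $F$ is convex and $L$-smooth and has a minimizer $\omega_\star$. (2) Given all earlier oracle answers, each stochastic gradient is unbiased and has variance at most $\sigma^2$.*

The next assumption is the condition that [1] places on the schedule.

**Assumption 2.** *The average of $K_t^i$ over the workers is the same in every round, and the variance over the workers is bounded.*

The examples are stated for $L=1$. Rescaling gives any other value.

### B. Divergence with Adaptive Local Updates

**Theorem 1.** *(Strongly convex objective, exact gradients) For every $\gamma\in(0,1)$ there are a $1$-smooth strongly convex $F$ on a Euclidean space, a point $\omega_0\ne\omega_\star$, and constants $S,\ell,P_0$ with the following property. For every $\eta\in(0,1]$ and $P\ge1$, some $\ell$-periodic schedule with $\eta K_{max}\le S$ makes LOSP, started cold at $\omega_0$, satisfy*

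$$\|\omega_{j\ell}-\omega_\star\|\ge2^{j-1}\|\omega_0-\omega_\star\|\qquad\text{for all }j\ge0.$$

*If $P\ge P_0$, the schedule can be chosen to satisfy Assumption 2.*

*Proof:* See Appendix B. ∎

The theorem of [1] applies whenever $\eta LK_{max}\le1/4$. Its dependence on $K_{max}$ is therefore optimal, even under strong convexity. On the same loss and schedule, Local SGD without overlap converges linearly, because every $T_K$ contracts toward $\omega_\star$. For $\gamma=0.2$ we have $\rho\approx1.52$, and the example is four-dimensional.

### C. The Window for Balanced Local Updates

Define

$$\gamma_-=\frac{7-\sqrt{17}}8\approx0.3596,\qquad\gamma_+(P)=\frac{\sqrt{8P^2+8P+1}-1}{4P}.$$

The number $\gamma_+(P)$ is the positive root of $2P\gamma^2+\gamma=P+1$. It decreases from $3/4$ at $P=2$ to the limit $1/\sqrt2$.

**Theorem 2.** *(Convex objective, balanced counts) Let $P\ge2$ and $\gamma_-<\gamma<\gamma_+(P)$. There are $C,\varepsilon_0>0$, depending only on $\gamma$ and $P$, with the following property. Suppose that Assumption 1 holds, $\eta\le1/L$, and $K\le K_t^i\le(1+\varepsilon_0)K$ for all $t,i$. For any initial state, put $B^2=\|\omega_0-\omega_\star\|^2+\frac1P\sum_i\|u_{-1}^i\|^2$. Then for all $N\ge1$,*

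$$\mathbb EF(\hat\omega_N)-F(\omega_\star)\le C\Big(\frac{B^2}{\eta KN}+\eta\sigma^2\Big),\tag{6}$$

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\|\nabla F(\omega_t)\|^2\le C\Big(L+\frac1{\eta K}\Big)^2\Big(\frac{B^2}N+\eta^2K\sigma^2\Big),\tag{7}$$

*where $\hat\omega_N$ averages all points queried in the first $N$ rounds. If $\gamma<1/\sqrt2$, the constants can be taken independent of $P$.*

*Proof:* See Appendix C. ∎

With exact gradients and $\eta=1/L$, (6) gives $O(LB^2/(KN))$, the rate of $KN$ sequential gradient steps. The bound shows no speedup in $P$. However, when $\eta LK\ge1$, a regime that [1] excludes, it is at most a constant times the Local SGD bound quoted in Section II.

**Theorem 3.** *(Sharpness) Let $P\ge2$ and $\gamma\in(0,\gamma_-)\cup(\gamma_+(P),1)$. There are constants $S,c>0$ and a $1$-smooth convex $F$ on a Euclidean space, with a minimizer, such that the following hold for every $\eta\in(0,1]$ and every schedule with all $\eta K_t^i\ge S$.*

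*(a) With exact gradients, $\|\nabla F(\omega_t)\|\ge c$ for all $t$, for every initial state in a fixed nonempty open set.*

*(b) If $\gamma<\gamma_-$ is rational, some cold start with exact gradients gives $\liminf_t\|\nabla F(\omega_t)\|\ge c$.*

*(c) For every cold start and every $\sigma>0$, some history-dependent noise satisfying Assumption 1 gives $\liminf_t\|\nabla F(\omega_t)\|\ge c$ almost surely.*

*Proof:* See Appendix D. ∎

Since $c$ does not depend on $\sigma$, part (c) and Fatou's lemma rule out (7) outside the closed window even for cold starts.

**Corollary 4.** *Let $P\ge2$ and $\gamma\in(0,1)\setminus\{\gamma_-,\gamma_+(P)\}$. Run LOSP with exact gradients and $K_t^i\equiv K$. Then $\nabla F(\omega_t)\to0$ for every $F$ in Assumption 1, every $\eta\le1/L$, every $K$ and every initial state if and only if $\gamma_-<\gamma<\gamma_+(P)$.*

*Proof:* Inside the window, (7) makes $\sum_t\|\nabla F(\omega_t)\|^2$ finite. Outside it, apply Theorem 3(a). ∎

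## VI. Conclusion

Under arbitrary adaptive local updates, no compensation factor in $(0,1)$ frees LOSP from its learning rate condition. With balanced local updates on smooth convex losses, the factors that do so form an explicit interval. These are worst-case results. The losses are very ill-conditioned and the constants $S$ are large, so the examples do not conflict with the experiments in [1]. We have not treated $\gamma\in\{0,1\}$ or the two endpoints of the window.

## Appendix A: Proof of General Lemmas

For nonempty closed convex sets $\mathcal C_0\supseteq\dots\supseteq\mathcal C_m$, let $\Pi_j$ be the projection onto $\mathcal C_j$. Put $Q_j=\Pi_j\cdots\Pi_0$ and $Q_{-1}=I$.

**Lemma 5.** *For every bounded set $\mathcal Z$ and $\delta>0$, there are weights $w_j>0$ with sum $1$ and times $0<S_0<\dots<S_m$ such that the $1$-smooth convex function*

$$F=\tfrac12\sum_jw_j\operatorname{dist}^2(\cdot,\mathcal C_j)$$

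*satisfies $\|T_Kx-Q_jx\|\le\delta$ for all $j$, $x\in\mathcal Z$, $\eta\in(0,1]$ and $K=\lceil S_j/\eta\rceil$. For $j=m$, this holds for every $K\ge S_m/\eta$.*

*Proof.* We have $\nabla F(z)=\sum_jw_j(z-\Pi_jz)$. Enlarge $\mathcal Z$ to a ball of radius $R$ centered in $\mathcal C_m$. The projections preserve this ball, and $\|z-\Pi_jz\|\le R$ on it.

Take $w_j$ proportional to $\varepsilon^j$, with $\varepsilon\le1/2$. Put $S_{-1}=0$ and $S_j=S_{j-1}+1+\Lambda/w_j$. Let phase $j$ consist of the steps between $\lceil S_{j-1}/\eta\rceil$ and $\lceil S_j/\eta\rceil$. Its number of steps, multiplied by $\eta$, lies in $[\Lambda/w_j,\Lambda/w_j+2]$.

In phase $j$, compare gradient descent with the sequence $z\leftarrow z-\eta w_j(z-\Pi_jz)$ started at $Q_{j-1}x$. This sequence moves along the segment to $Q_jx$ and ends within $Re^{-\Lambda}$ of it. On that segment, the terms of $\nabla F$ with index below $j$ vanish. Those with index above $j$ have total norm at most $2\varepsilon w_jR$.

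Since $T_1$ is nonexpansive, the errors add. Their total is at most

$$(m+1)R\big(e^{-\Lambda}+2\varepsilon(\Lambda+2)\big).$$

Choose $\Lambda$ large and then $\varepsilon$ small. The last claim holds because $T_1$ fixes $Q_mx$. □

**Lemma 6.** *Let $\{(x_j,y_j)\}$ be a finite admissible set in $\mathbb R^d$, and let $\delta>0$. In some Euclidean space containing $\mathbb R^d$, there are nested polytopes ending with $\mathcal C_m=\operatorname{conv}\{y_j\}$ such that $\|Q_mx_j-y_j\|\le\delta$ for all $j$.*

*Proof.* Put $u_j=x_j-y_j$ and $o_j=(x_j+y_j)/2$, and define

$$D_{jk}=\langle u_j,o_j-y_k\rangle,\qquad M_{jk}=\langle u_j,o_j-o_k\rangle.$$

Admissibility says exactly that $D_{jk}\ge0$ and $M_{jk}+M_{kj}\ge0$.

We first construct smooth curves $\pi_j$, each with three orthogonal blocks, such that

$$\Phi_{jk}(h):=\int_{\mathbb R}\langle\pi_j'(\tau),\pi_k(\tau+h)-\pi_j(\tau)\rangle\,d\tau\ge0\qquad\text{for all }h\ge0.$$

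1. The first block is $x_j-\chi(\tau)u_j$, where $\chi$ is smooth, equals $0$ for $\tau\le0$, and equals $1$ for $\tau\ge1$. It contributes $M_{jk}$ at $h=0$ and $D_{jk}$ for $h\ge1$.
2. The second block is $\alpha(\tau)e_j+\beta(\tau)f_j$. Here $\alpha,\beta$ are smooth and supported in $[0,1]$ with $\int\alpha'\beta=1$, the $e_j$ are orthonormal, and $\langle e_j,f_k\rangle=-M_{jk}/2$. It contributes $(M_{kj}-M_{jk})/2$ at $h=0$ and $0$ for $h\ge1$.
3. The third block is $\Lambda e^{-\tau^2/2}$ for every $j$. It contributes $\frac{\sqrt\pi}2\Lambda^2he^{-h^2/4}$.

The sum of the first two contributions is Lipschitz in $h$, and it is nonnegative at $h=0$ and for $h\ge1$. A large $\Lambda$ therefore gives $\Phi_{jk}\ge0$.

For $s\in[1,n]$, let $X_j(s)$ be the function $\tau\mapsto\pi_j(s-\tau)$, with its first block restricted to $\tau\in[0,n]$. Use the $L^2$ inner product with measure $d\tau/n$. Embed $\mathbb R^d$ isometrically as the constant functions in the first block. Then $X_j(1)$ and $X_j(n)$ are within $O(n^{-1/2})$ of $x_j$ and $y_j$, respectively.

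The first block of $X_j'(s)$ is supported in $[s-1,s]\subseteq[0,n]$. Hence, for $s'\ge s$,

$$\langle X_j'(s),X_k(s')-X_j(s)\rangle=\frac{\Phi_{jk}(s'-s)}n\ge0,\qquad\langle X_j'(s),y_k-X_j(s)\rangle=\frac{D_{jk}}n\ge0.$$

Take a grid $1=\tau_0<\dots<\tau_{m-1}=n$ with spacing $h$. For $0\le l\le m$, let $\mathcal C_l$ be the convex hull of all $y_k$ and all $X_k(\tau_{l'})$ with $l'\ge l$. The last display shows that $\Pi_l$ maps $X_j(\tau_l)-hX_j'(\tau_l)$ to $X_j(\tau_l)$. By Taylor's formula,

$$\|\Pi_lX_j(\tau_{l-1})-X_j(\tau_l)\|=O(h^2)\qquad(1\le l<m).$$

Also, $\Pi_0$ fixes $X_j(1)$ and $\Pi_m$ fixes $y_j$. Nonexpansiveness gives $\|Q_mx_j-y_j\|=O(n^{-1/2}+nh)$. Choose $n$ large and then $h$ small, and restrict to the finite-dimensional span of $\mathbb R^d$ and $\mathcal C_0$. □

## Appendix B: Proof of Theorem 1

Here $C$ denotes constants depending only on $\gamma$.

**Step 1: the cones.** Fix $n\ge2$ with $b\rho^n\ge4$. Let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\mathbb R^n$, and put $e_n=-e_0$. Define

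$$\Gamma(j\pi/2+\alpha)=\cos\alpha\,e_j+\sin\alpha\,e_{j+1},\qquad0\le j<n,\quad0\le\alpha\le\pi/2.$$

For $\tau'\ge\tau$, the left derivative satisfies $\langle\Gamma'(\tau),\Gamma(\tau')\rangle\ge0$. On the same arc this product is $\sin(\tau'-\tau)$. For later arcs, use $\langle e_j,e_k\rangle\le0\le\langle e_{j+1},e_k\rangle$ for $k>j$.

Place a copy of the block of Section IV-A on each arc. Together, these $3n$ rounds take the cold state $e_0$ to the cold state $\rho^ne_n$. Choose a partition $0=\tau_0<\dots<\tau_m=n\pi/2$ of mesh $h$ that contains the ends of the arcs and the directions of all these inputs and outputs. Put

$$\mathcal C_k=\operatorname{cone}\{\Gamma(\tau_l):l\ge k\},\qquad\mathcal C_{m+1}=\{0\}.$$

With $h_k=\tau_k-\tau_{k-1}$, we have

$$\Gamma(\tau_{k-1})=\cos h_k\,\Gamma(\tau_k)-\sin h_k\,\Gamma'(\tau_k).$$

The last term is orthogonal to $\Gamma(\tau_k)$ and has a nonpositive inner product with every point of $\mathcal C_k$. Thus $\Pi_k\Gamma(\tau_{k-1})=\cos h_k\,\Gamma(\tau_k)$. Since $\prod_k\cos h_k\ge1-n\pi h/4$,

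$$\|Q_k\Gamma(\tau_l)-\Gamma(\tau_k)\|\le n\pi h/4\qquad(l\le k).\tag{8}$$

**Step 2: an ideal period.** Let all workers agree and use the maps $Q_k$ as local runs. A period has three stages.

1. Run the $n$ blocks. In each round use $Q_k$, where $\Gamma(\tau_k)$ is the direction of the prescribed output.
2. Run $r$ rounds with $Q_m$, which maps into the ray $\mathbb R_+e_n$ and fixes it pointwise.
3. Run three rounds with $Q_{m+1},Q_{m+1},Q_0$.

By (5) with $z=0$, the third stage takes the cold state $\lambda e_n$, $\lambda>0$, to the cold state $b\lambda e_0$. Indeed, its last input is $\gamma b\lambda e_0$, which $Q_0$ fixes.

Measure states $(\omega,u)$ in the norm $\|\omega\|+\|u\|$. Each round is then $3$-Lipschitz and positively homogeneous. We claim that, for suitable $\varepsilon\le1/2$, $h$ and $r$, a period maps every state within $\varepsilon$ of $(e_0,0)$ to a state within $\varepsilon$ of $(\lambda e_0,0)$ for some $\lambda\ge2$.

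Take $h\le\varepsilon$. By (8), the first stage ends within $C\varepsilon$ of $(\rho^ne_n,0)$.

In the second stage, the components orthogonal to $e_n$ evolve by $\mathcal A$. After $k$ rounds they are at most $C\varepsilon\vartheta^k$, where $\vartheta<1$ depends only on $\gamma$. While $\langle x,e_n\rangle\ge0$, the map $Q_m$ fixes the component of $x$ along $e_n$, so

$$\|x-Q_mx\|\le2\|x^\perp\|\le C\varepsilon\vartheta^k.$$

These updates are summable, so $\omega$ and $x$ stay within $C\varepsilon$ of $\rho^ne_n$. For small $\varepsilon$, the sign condition persists by induction. The stage ends within $C\varepsilon\vartheta^r$ of $(\lambda'e_n,0)$ for some $\lambda'\ge\rho^n/2$.

The third stage then ends within $C\varepsilon\vartheta^r$ of $(b\lambda'e_0,0)$, and $b\lambda'\ge2$. None of these constants depends on $\varepsilon$, $h$ or $r$. A large $r$ proves the claim. Fix these choices and put $\ell=3n+r+3$.

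**Step 3: the loss.** Apply Lemma 5 to the cones and the unit ball. The resulting $F$ is strongly convex with minimizer $0$, because $\mathcal C_{m+1}=\{0\}$. Replace each $Q_k$ by a run of $K=\lceil S_k/\eta\rceil$ steps. By homogeneity, $\|T_Kx-Q_kx\|\le\delta\|x\|$ for all $x$.

Suppose a period starts within $\varepsilon\lambda$ of $(\lambda e_0,0)$. The true and ideal trajectories differ by at most $C\delta\lambda\le\varepsilon\lambda$ when $\delta$ is small. The period therefore ends within $2\varepsilon\lambda\le\varepsilon\lambda^+$ of $(\lambda^+e_0,0)$ for some $\lambda^+\ge2\lambda$. Induction from $\omega_0=e_0$ gives $\|\omega_{j\ell}\|\ge2^{j-1}$.

**Step 4: Assumption 2.** Let $K_t$ be the schedule above and $K^*=\lceil S_{m+1}/\eta\rceil$. Call $\lfloor P/P_0\rfloor$ workers *fast*. The other workers take $K_t$ steps. The fast workers share, as evenly as possible, the steps needed to make the total $PK^*$. Each then takes between $K^*$ and $(1+2P_0)K^*$ steps. Hence Assumption 2 holds, and $\eta K_{max}\le S:=(1+2P_0)(S_{m+1}+1)$.

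A fast worker has $\|y_t^i\|\le\delta\|x_t^i\|$. For small $\delta$, this gives

$$\|u_t^i\|\le2\|\omega_t\|+\tfrac{1+\gamma}2\|u_{t-1}^i\|.$$

Let $R=2\cdot3^\ell$, so that $R\lambda$ bounds the ideal states during a period. Add the bound $\|u^i\|\le8R\lambda/b$ for fast workers to the induction hypothesis of Step 3. It persists while $\|\omega_t\|\le2R\lambda$.

While the common state of the other workers is at most $2R\lambda$, the fast workers perturb each global update by at most $C\lambda/P_0$. Induction over the rounds of a period bounds the deviation from the ideal trajectory by $C(\delta+1/P_0)\lambda$. This is at most $\varepsilon\lambda$ for small $\delta$ and large $P_0$, so the argument of Step 3 applies. □

## Appendix C: Proof of Theorem 2

Put $a_t=\bar u_t$ and $v_t=P^{-1/2}(u_t^i-a_t)_{i\le P}$. Let

$$U_t=\frac1P\sum_i\|u_t^i\|^2=\|a_t\|^2+\|v_t\|^2.$$

For $r\in[-p,1]$, the matrix $W=rI+(1-r)\mathbf 1\mathbf 1^\top/P$ is doubly stochastic. Let $D^r_{t,s}$ be the average of $D$ over the pairs $(x_t^i,y_t^i)$ and $(x_s^j,y_s^j)$, with weights $W_{ij}/P$. By (1),

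$$D^r_{t,s}=\Big[\tfrac12\|a_t\|^2+\langle a_t,\bar y_t-\bar y_s\rangle\Big]+\Big[-\tfrac12\|v_t\|^2-\gamma\langle v_t,v_{t-1}\rangle+r\langle v_t,v_s+\gamma v_{s-1}\rangle\Big],\tag{9}$$

$$\begin{aligned}\bar y_t-\bar y_{t-1}&=-a_t+ba_{t-1}-ba_{t-2},\\ \bar y_t-\bar y_{t-2}&=-a_t-\gamma a_{t-1}-ba_{t-3},\\ \bar y_t-\bar y_{t-3}&=-a_t-\gamma a_{t-1}-a_{t-2}-ba_{t-4}.\end{aligned}\tag{10}$$

With $\alpha=\gamma P/(P-b)\in(0,1)$, define

$$J_t=\begin{cases}\alpha D^1_{t,t-1}+(1-\alpha)D^{-p}_{t,t-2},&\frac12\le\gamma<\gamma_+(P),\\[2pt] \frac{2b}\gamma D^0_{t,t-2}+\frac12\big(D^0_{t,t-3}+D^0_{t-3,t}\big),&\gamma_-<\gamma<\frac12.\end{cases}$$

**Lemma 7.** *There are $c_0,C>0$ such that every solution of (1), with arbitrary outputs, satisfies*

$$\sum_{t=3}^NJ_t\le-c_0\sum_{t=-1}^NU_t+C\sum_{t=-1}^2U_t\qquad(N\ge3).$$

*The constants depend only on $\gamma$ and $P$, and only on $\gamma$ if $\gamma<1/\sqrt2$.*

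*Proof.* Set $a_t=v_t=0$ outside $-1\le t\le N$, and define $J_t$ for all integers through (9) and (10). The terms with $t\le2$ are bounded in absolute value by $C\sum_{t\le2}U_t$. It suffices to prove $\sum_{t\le N}J_t\le-c_0\sum_tU_t$.

The *symbol* of a quadratic expression is obtained by replacing each inner product at lag $k$ with $\cos k\theta$. By Parseval's identity, the sum of the expression over $t\in\mathbb Z$ is the mean of its symbol times the squared norm of the Fourier transform. Write $c=\cos\theta$.

*Case 1: $1/2\le\gamma<\gamma_+(P)$.* Here $1/4<b\le1/2$, and $J_t=0$ for $t>N$. It is enough to bound the symbols of both parts by negative constants.

The symbol of the $a$-part is $(1-\alpha)(\xi A_1+A_2)$, where

$$A_1=-\tfrac12+b(1+c-2c^2),\qquad A_2=-\tfrac12-c+4bc(1-c^2).$$

Here $\xi=\gamma(1+p)/b\in[1,2\gamma/b]$ and $1-\alpha=b/(1+p\gamma)\ge1/8$.

- For $c\ge0$, we have $A_1\le\frac98b-\frac12\le\frac b8$ and $A_2\le-\frac12+c-2c^3<-0.22$. Thus $\xi A_1+A_2\le\frac3{16}-0.22<0$.
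- For $c\le0$, use $c\le c^3$ and $-c^2\le c^3$. They give $A_1\le3bc^3\le0$ and $A_2\le-\frac12-c^3$. Thus $\xi A_1+A_2\le-\frac12+(3b-1)c^3\le-\frac14$.

For the $v$-part, put $\beta=(1-\alpha)p=b/(P-b)$. Then $\alpha-\gamma=\beta\gamma$, and the symbol is

$$-\tfrac12+\kappa\cos2\theta+\beta\gamma(\cos\theta-\cos3\theta),\qquad\kappa=\gamma^2-\beta(1-\gamma^2).$$

Since $\beta\le b/(1+\gamma)$, we have $\beta\gamma\le1/6$ and $0\le\kappa\le\gamma^2$. Moreover,

$$1-2\kappa=\frac{P+1-\gamma-2P\gamma^2}{P-b}>0.$$

With $\beta\gamma$ held fixed, the symbol is affine in $\kappa$. At $\kappa=0$ it is at most $-1/6$. At $\kappa=1/2$ it equals $(4\beta\gamma c-1)\sin^2\theta\le0$. It is therefore at most $-(1-2\kappa)/6$. As $\kappa\le\gamma^2$, this bound is uniform in $P$ when $\gamma<1/\sqrt2$.

*Case 2: $\gamma_-<\gamma<1/2$.* The $v$-part of $D^0_{t,s}$ is $-\frac12\|v_t\|^2-\gamma\langle v_t,v_{t-1}\rangle$. For every $N'$, its sum over $t\le N'$ is at most $-(\frac12-\gamma)\sum_{t\le N'}\|v_t\|^2$. Taking $N'=N$ and $N'=N-3$ settles this part.

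The symbol of the $a$-part is

$$\begin{aligned}&-\frac{2b}\gamma\Big(\frac12+\gamma\cos\theta+b\cos3\theta\Big)+\frac12\big(\cos3\theta+2b\cos\theta-b\cos2\theta-b\cos4\theta\big)\\&\qquad=-\delta_0-(1+\cos3\theta)(\mu+b\cos\theta),\end{aligned}$$

where

$$\mu=\frac{2b^2}\gamma-\frac12\ge b,\qquad\delta_0=\frac{1+b-4b^2}{2\gamma}.$$

The condition $\gamma>\gamma_-$ is exactly $\delta_0>0$. With $d_t=a_t+a_{t-3}$, the $a$-part of $-2\sum_{t\le N}J_t$ equals

$$2\delta_0\sum_t\|a_t\|^2+\sum_t\big(\mu\|d_t\|^2+b\langle d_t,d_{t-1}\rangle\big)+R_N.\tag{11}$$

Here $R_N$ is the $a$-part of $\sum_{t=N+1}^{N+3}D^0_{t-3,t}$. Writing $(X,Y,Z)=(a_N,a_{N-1},a_{N-2})$, we have

$$R_N=\tfrac12\big(\|X\|^2+\|Y\|^2+\|Z\|^2\big)+(1+b)\langle Y,X+Z\rangle+\gamma\langle X,Z\rangle+b\langle Z,d_N-X\rangle.$$

In the second sum of (11), the terms with $t\le N$ total at least $\frac b2\|d_N\|^2$. For the remaining terms, $(d_{N+1},d_{N+2},d_{N+3})=(Z,Y,X)$. Now use

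$$2\delta_0+\mu+\tfrac12=1+2b,\qquad\tfrac b2\|d_N\|^2+2b\langle d_N,Z\rangle\ge-2b\|Z\|^2.$$

It follows that (11) is at least

$$2\delta_0\sum_{t\le N-3}\|a_t\|^2+(1+2b)\Big\|Y+\frac{X+Z}2\Big\|^2+\frac{3+6b}4\|X\|^2+\frac{3-2b}4\|Z\|^2-\frac{6b-1}2\langle X,Z\rangle.$$

For $1/2\le b\le2/3$, we have $(6b-1)^2\le9<10\le(3+6b)(3-2b)$. The form in $(X,Y,Z)$ is thus positive definite. □

*Proof of Theorem 2.* Let $\varepsilon_0\le1$ and $\nu^2=\eta^2K\sigma^2$. Define

$$\hat y_t^i=T_{K_t^i}x_t^i,\qquad n_t^i=y_t^i-\hat y_t^i,\qquad f_t^i=\eta K\big(F(\hat y_t^i)-F(\omega_\star)\big).$$

By nonexpansiveness and unbiasedness, each step adds at most $\eta^2\sigma^2$ to the mean squared distance between the noisy and exact runs. Hence $\mathbb E\|n_t^i\|^2\le2\nu^2$.

We also have $\|u_t^i\|\le2\|x_t^i-\omega_\star\|+\|n_t^i\|$, and (3) gives $0\le f_t^i\le\frac12\|x_t^i-\omega_\star\|^2$. So all second moments are finite, $U_{-1}\le B^2$, and $\mathbb EU_t+\mathbb E\bar f_t\le C(B^2+\nu^2)$ for $0\le t\le2$.

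For the runs $(t,i)$ and $(s,j)$, let $\hat D$ be $D$ with the outputs $\hat y$ in place of $y$. By (3),

$$f_t^i-f_s^j\le(K/K_t^i)\hat D\le\hat D+\varepsilon_0|\hat D|.$$

Young's inequality then gives, with an absolute constant $C$,

$$f_t^i-f_s^j\le D+C\varepsilon_0\big(\|x_t^i-y_s^j\|^2+\|y_t^i-y_s^j\|^2\big)+\frac C{\varepsilon_0}\big(\|n_t^i\|^2+\|n_s^j\|^2\big).$$

Combine these inequalities with the weights defining $J_t$, and sum over $3\le t\le N$. Because $W$ is doubly stochastic, the left sides telescope to at least $-C(\bar f_1+\bar f_2)$; the two terms at lag three cancel. By (1), the weighted squared distances belonging to $J_t$ are at most $C(U_{t-4}+\dots+U_t)$. Lemma 7 yields

$$(c_0-C\varepsilon_0)\sum_{t=-1}^N\mathbb EU_t\le C(B^2+\nu^2)+CN\nu^2/\varepsilon_0.$$

Fixing $\varepsilon_0$ small, we obtain

$$\sum_{t=-1}^{N-1}\mathbb EU_t\le C(B^2+N\nu^2)\qquad(N\ge1).\tag{12}$$

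To prove (6), use the standard inequality

$$\langle\nabla F(z),z-\omega_\star\rangle\ge F(z)-F(\omega_\star)+\frac1{2L}\|\nabla F(z)\|^2.$$

For the points $z_k$ queried in one local run, it gives

$$2\eta\sum_k\mathbb E\big[F(z_k)-F(\omega_\star)\big]\le\mathbb E\big[\|x_t^i-\omega_\star\|^2-\|y_t^i-\omega_\star\|^2\big]+2\nu^2.$$

We have $x_t^i=\omega_{t+1}+a_{t-1}-\gamma u_{t-1}^i$ and $\omega_{t+2}=\omega_{t+1}-a_t$. The average of the last bracket over workers is therefore at most

$$\|\omega_{t+1}-\omega_\star\|^2-\|\omega_{t+2}-\omega_\star\|^2+C(U_t+U_{t-1}).$$

Sum over $t<N$ and apply (12). There are at least $PKN$ queries, so Jensen's inequality proves (6).

To prove (7), write $x=x_t^i$ and $\hat y=\hat y_t^i$. For $k\le K_t^i$, (3) with $z=\hat y$ gives $\|T_kx-\hat y\|\le\|x-\hat y\|$. Hence $\|T_kx-x\|\le2\|x-\hat y\|$. Since $x-\hat y=\eta\sum_{k<K_t^i}\nabla F(T_kx)$, smoothness gives

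$$\|\nabla F(\omega_t)\|\le\Big(2L+\frac1{\eta K}\Big)\|u_t^i+n_t^i\|+L\|u_{t-1}^i\|.$$

Square, average over $i$ and $t$, and apply (12). □

## Appendix D: Proof of Theorem 3

**Lemma 8.** *For $\gamma$ and $P$ as in Theorem 3, (1) has a solution $s_t^*$ of period six with $D>0$ and $E>0$ for any two distinct input-output pairs. Its global models stay a positive distance from the convex hull $\mathcal Y$ of its outputs.*

*Proof.* For $\gamma<\gamma_-$, combine Modes 1 and 2 with scales $1$ and $\sqrt\varepsilon$. All workers coincide. Table II gives

$$2D\ge\begin{cases}1-3\gamma+\varepsilon,&k\text{ even},\\1-2\gamma-\varepsilon(5-4\gamma),&k\text{ odd},\end{cases}\qquad E\ge b(1-8\varepsilon)\quad\text{if }6\nmid k.$$

We have $3\gamma-1<1/8$ and

$$1-2\gamma-(3\gamma-1)(5-4\gamma)=3(4\gamma^2-7\gamma+2)>0.$$

Any $\varepsilon$ slightly above $\max(0,3\gamma-1)$ therefore works.

For $\gamma>\gamma_+(P)$, first combine Modes 3 and 4 with scales $1$ and $\sqrt\varepsilon$. For $i=j$, Table II gives $2D\ge4\gamma-3+\varepsilon$ and $E\ge0$. For $i\ne j$, it gives

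$$\begin{aligned}2(P-1)D&\ge(2\gamma-1)P-1-\varepsilon\big((2\gamma+1)P+1\big),\\ \tfrac12(P-1)E&\ge(2\gamma-1)(P-2)-\varepsilon(2\gamma+1)P,\end{aligned}$$

and the second inequality is strict for even $k$.

If $\gamma>3/4$, take $\varepsilon=0$. Otherwise take $\varepsilon$ slightly above $3-4\gamma$. At $\varepsilon=3-4\gamma$, the first right-hand side equals $4(2P\gamma^2+\gamma-P-1)>0$, and for $\gamma\le3/4$ the second is at least the first. In both cases $D>0$ and $E\ge0$, with $E>0$ when $i\ne j$ and $6\mid k$. Adding a small multiple of Mode 1 preserves $D>0$ and makes $E>0$ whenever $6\nmid k$.

In both orbits, the Mode 1 component of $\omega_t$ has norm $1/\gamma$ times that of every output. This proves the last claim. □

**The reference trajectories.** By strictness, there is $r_0>0$ such that the pairs remain admissible when each input is replaced by the ball of radius $2r_0$ around it, with the same output. Adding components in new orthogonal directions to the inputs only increases $D$ and $E$. The periodic orbit is our first reference trajectory.

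In the setting of (b), we add a second one. Take a new orthogonal unit vector $e$. Solve (2) from the cold state $\omega_0=He$, using the outputs $y_t^*$ of the periodic orbit. The solution approaches that orbit, and its inputs are

$$\tilde x_t=x_t^*+\Delta_t+Hh_te.$$

Here $\Delta_t\to0$ is orthogonal to $e$ and independent of $H$, while

$$h_0=1,\qquad h_1=b,\qquad h_{t+1}=b(h_t-h_{t-1}).$$

Each $h_t$ is a monic integer polynomial of degree $t$ in $b$. A rational number in $(0,1)$ is not a root of a monic integer polynomial, so the $h_t$ are nonzero and pairwise distinct. Since $h_t\to0$, each has positive distance from the set of all the others.

Choose $t_0$ with $\|\Delta_t\|\le r_0$ for $t>t_0$. For large $H$, every $\tilde x_t$ with $t\le t_0$ is farther than $\operatorname{diam}\mathcal Y+2r_0$ from all other reference inputs and from $\mathcal Y$.

In every case, then, the balls of radius $r_0$ around the reference inputs, paired with their outputs, form an admissible set. It is bounded and has finitely many outputs. Call its ambient space $\mathbb R^d$.

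**The loss.** For each output, take a finite $\delta$-net of its inputs. Apply Lemma 6 to these pairs. Then apply Lemma 5 on the $1$-neighborhood of all the inputs in the enlarged space. This gives $F$ and $S$, and the set of minimizers of $F$ is $\mathcal Y$.

Write $x=x^\parallel+x^\perp$ with $x^\parallel\in\mathbb R^d$. Suppose that $x^\parallel$ is within $r_0$ of a reference input with output $y$, that $\|x^\perp\|\le1$, and that $\eta K\ge S$. Since $Q_m$ is nonexpansive with values in $\mathcal Y\subset\mathbb R^d$,

$$\|T_Kx-y\|\le3\delta+\|x^\perp\|,\qquad\|(T_Kx)^\perp\|\le\delta.\tag{13}$$

**Parts (a) and (b).** Start within $\delta$ of the initial state of a reference trajectory. Suppose that (13) applied in all rounds before $t$. By (2) and the second bound in (13), the orthogonal components of the states up to time $t$ are at most $C\delta$. By the first bound, the output errors are at most $C\delta$. By (2) again, $s_t$ is within $C\delta$ of its reference state.

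These constants depend only on $\gamma$ and $P$, and not on $\delta$ or the dimension. For small $\delta$, (13) therefore applies in round $t$, which closes the induction.

By Lemma 8, for small $\delta$ there is $d_0>0$ with $\operatorname{dist}(\omega_t,\mathcal Y)\ge d_0$. This holds for all $t$ in (a) and for all large $t$ in (b). Convexity gives

$$\|\nabla F(\omega)\|\operatorname{dist}(\omega,\mathcal Y)\ge F(\omega)\ge\tfrac12w_m\operatorname{dist}^2(\omega,\mathcal Y).$$

We may thus take $c=w_md_0/2$.

**Part (c).** Since $\nabla F(x)=x-\sum_jw_j\Pi_jx$, we have

$$\|T_Kx\|\le e^{-S}\|x\|+\max_{z\in\mathcal C_0}\|z\|.$$

Use a norm in which $\mathcal A$ is a strict contraction. After increasing $S$, (2) shows that every noise-free trajectory enters a fixed bounded set $\mathcal B$.

From $s_t\in\mathcal B$, two prescribed rounds lead exactly to $s_0^*$. They are $u_t^i=\omega_{t+1}-\omega_0^*$ and $u_{t+1}^i=u_{-1}^{*i}$. The correction $V$ that a worker must add to its exact output to achieve this is uniformly bounded.

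In these two rounds, perturb the last gradient of each worker independently by $V/\eta$ or $-V/\eta$, each with probability $\pi_0$. Leave it exact otherwise. The noise is unbiased, and its variance is at most $\sigma^2$ for a fixed small $\pi_0>0$. Each attempt succeeds with probability at least $\pi_0^{2P}$.

As soon as an attempt fails, use exact gradients until the state is in $\mathcal B$, and try again. After a success, use exact gradients forever. Almost surely some attempt succeeds, and part (a) applies from then on. □
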